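# THE EXACT COST OF CONDITIONAL COVERAGE UNDER DILUTED BANDIT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under diluted bandit feedback, a set-valued classifier is told whether its set contained the true label and nothing else. To promise coverage for every class, it must sometimes display a set that it believes to be suboptimal. We determine what this costs on each distribution, including the leading constant. Suppose every class must be covered at rate $1-\alpha$ over $T$ rounds with probability $1-\delta$, where $\delta=T^{-a}$ and $a\ge1/3$. On an i.i.d. stream with a regular law $P$, the least possible expected number of extra labels, relative to the oracle predictor, is
$$(c(P)+o(1))\,T^{2/3}\log^{1/3}(1/\delta).$$
The constant $c(P)$ is the value of an explicit optimal-design problem, and with three or more classes it is always positive. The lower bound binds even a learner built for $P$. One algorithm attains it for every $P$ that its base model can learn, while training that model online and keeping its coverage on adaptive streams. The same law governs every Mondrian coverage guarantee and also semi-bandit feedback. The constant vanishes exactly when the feedback on the oracle set reveals the category of the true label.

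## 1 INTRODUCTION

A system that acts on several candidate labels at once often learns only whether one of them was right. Counting these outcomes gives its overall coverage. It does not give the coverage of any one class, since a failure could belong to any omitted label and a success to any displayed one. A system that promises class-specific coverage must therefore experiment with the sets it serves, and its users pay for the experiments in set size.

Anonymous (2026) introduced this problem and the algorithm DCCP. By keeping every inclusion probability away from 0 and 1, DCCP obtains unbiased label estimates and a class-specific coverage gap of order $T^{-1/2}$. Its size guarantee refers to a benchmark with the same inclusion floor, so the cost of experimenting is left out of the comparison. That paper closes by asking whether adaptive inclusion probabilities and better estimators would help. Behind these questions is a more basic one: on a given classification problem, how small can the sets of any valid learner be, and which experiments achieve that size?

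We answer this question to first order. Our contributions are the following.

i) **A lower bound at every distribution.** On every regular $P$, every valid learner displays at least $(c(P)-o(1))T^{2/3}\log^{1/3}(1/\delta)$ extra labels. Being designed for $P$ does not help, because the learner must still rule out nearby distributions on which it would under-cover.

ii) **An algorithm with the same constant.** Audited Conformal Prediction (**AuCP**) learns its model, thresholds and experiments from the feedback. It meets the coverage target without slack for any base model, and attains $c(P)$ whenever that model learns $P$ at a moderate rate.

iii) **A dichotomy.** The theory covers marginal, input-conditional and class-specific coverage, under diluted or richer feedback, and identifies exactly when $c(P)=0$.

iv) **Limits of inclusion floors.** When $c(P)>0$, any learner with a two-sided $O(T^{-1/2})$ coverage gap has linear excess size. Moreover, exploring one label at a time, as a vanishing floor does, can lose a factor of order $K^{1/3}$ with $K$ classes.

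Section 2 sets up the problem and discusses earlier work. Section 3 presents the design problem and the algorithm, and Section 4 states the guarantees. Section 5 works out examples, and Section 6 concludes. The Appendix contains the proofs.

## 2 PRELIMINARY

### 2.1 Conformal Prediction

Let $\mathcal Y=\{1,\dots,K\}$ and $\alpha\in(0,1)$. In round $t\le T$, the learner sees $X_t$ and displays $\widehat C_t\subseteq\mathcal Y$, while the label $Y_t$ stays hidden. Let $\mathcal F_{t-1}$ contain everything generated before round $t$, hidden labels included. The law of $(X_t,Y_t)$ may depend on $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$ and $X_t$, the learner's random draws are independent of $Y_t$. We identify a set $S$ with its indicator vector $\mathbf 1_S$, and write $v(S)=\sum_{k\in S}v_k$.

**Coverage.** We use Mondrian categories (Vovk et al., 2005). For each input $x$, a known rule splits $\mathcal Y$ into possibly empty parts $\mathcal Y_1(x),\dots,\mathcal Y_m(x)$. The main case is class-specific coverage, where $m=K$ and $\mathcal Y_j(x)=\{j\}$. Marginal coverage is the case $m=1$. Label clusters (Ding et al., 2023) and disjoint groups of inputs are further examples. For $a\in[0,1]^K$, define
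$$w^j(x,a)_k=\big(a_k-(1-\alpha)\big)\mathbb 1\{k\in\mathcal Y_j(x)\},\qquad U_j=\sum_{t=1}^T w^j(X_t,\widehat C_t)_{Y_t}.$$
The *surplus* $U_j$ is nonnegative exactly when category $j$ has empirical coverage at least $1-\alpha$.

**Definition 1.** Fix $\underline\pi>0$. A stream is *recurrent* if $\mathbb P(Y_t\in\mathcal Y_j(X_t)\mid\mathcal F_{t-1})\ge\underline\pi$ for all $t,j$. A learner is *$\delta$-valid* if $\mathbb P(\min_jU_j\ge0)\ge1-\delta$ on every recurrent stream.

DCCP's coverage rate uses the same recurrence condition (Anonymous, 2026, Corollary 2).

**The oracle.** Efficiency is measured on i.i.d. streams with law $P$. Put $p_k(x)=P(Y=k\mid X=x)$, $\pi_j=P(Y\in\mathcal Y_j(X))$, and
$$H_j(\lambda)=\mathbb E\sum_{k\in\mathcal Y_j(X)}p_k(X)\big(\mathbb 1\{\lambda p_k(X)\ge1\}-(1-\alpha)\big).$$
This is the surplus per round obtained by thresholding the posterior at $1/\lambda$. We call $\lambda$ a *price*.

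**Definition 2.** $P$ is *regular* if $p_k(X)>0$ almost surely for all $k$, $\pi_j>\underline\pi$ for all $j$, and each $H_j$ has a zero $\lambda_j^\star$ at which it is differentiable with positive derivative.

For a vector $v\in[0,1]^K$ and prices $\lambda\in\mathbb R_+^m$, define margins $z_k=\lambda_jv_k-1$ for $k\in\mathcal Y_j(x)$. The plug-in set and the *gap* of a set $S$ are
$$C(x,v,\lambda)=\{k:z_k\ge0\},\qquad g(x,v,\lambda;S)=\sum_{k\in S\triangle C(x,v,\lambda)}|z_k|.$$
Write $z^\star_k(x)$, $C^\star(x)$ and $g^\star(x,S)$ for their values at $(p(x),\lambda^\star)$, and put $w^j_\star(x)=w^j(x,C^\star(x))$. Checking one label at a time gives
$$|S|-|C^\star(x)|=g^\star(x,S)+\sum_j\lambda_j^\star\big\langle w^j(x,S)-w_\star^j(x),\,p(x)\big\rangle.\tag{1}$$
Since $\mathbb E\langle w_\star^j,p\rangle=0$, the rule $C^\star$ has the least expected size among rules with coverage $1-\alpha$ in every category. For class-specific coverage it is the oracle of Sadinle et al. (2019). We study the *excess size*
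$$\mathcal E_T=\sum_{t=1}^T\big(|\widehat C_t|-|C^\star(X_t)|\big).$$

Throughout,
$$\ell=\log(1/\delta),\qquad \gamma=(\ell/T)^{1/3},\qquad N=\gamma T=T^{2/3}\ell^{1/3},\qquad\Lambda=\frac{2K}{\alpha\underline\pi}.$$
Limits are taken as $T\to\infty$ with $P,K,m,\alpha,\underline\pi$ fixed. Unless stated otherwise, $\delta=\delta_T\to0$ and $\ell=O(\log T)$.

### 2.2 Set-valued Prediction with Limited Feedback

A feedback rule assigns to each set $S$ a partition $\Pi(S)$ of $\mathcal Y$ into nonempty cells, each contained in $S$ or in $S^c$. The learner observes the cell $B_t\in\Pi(\widehat C_t)$ that contains $Y_t$. For diluted feedback (Batra & Manwani, 2021), the cells are $S$ and $S^c$. Semi-bandit feedback splits $S$ further into singletons.

Most work on these feedback rules concerns marginal coverage (Ge et al., 2025; Yang et al., 2026; Gollapudi et al., 2026), where the quantity being guaranteed is observed in every round. Wang & Qiao (2024) obtain class-specific coverage from a separate probe, which leaves the displayed set untouched. Gui et al. (2026) measure the cost of tight long-run coverage when labels are revealed. Xu et al. (2024) optimize a labeling policy for risk control under a label budget. In our setting the displayed set is the only available experiment.

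**Table 1: Closest efficiency guarantees, summed over $T$ rounds**

| Work | Feedback | Coverage | Efficiency |
|---|---|---|---|
| Gollapudi et al. (2026) | Diluted | Marginal | $\widetilde O(\sqrt T)$ against mixtures of finitely many rules |
| Skalse et al. (2026) | Queries that replace predictions | Marginal | $O(T^{2/3})$ worst-case regret for an auxiliary reward |
| Anonymous (2026) | Diluted | Class-specific | $O(T^{3/4})$ plus model error, against a floored benchmark |
| This paper | Diluted or richer | Any Mondrian guarantee | $(c(P)+o(1))N$ against the oracle, with a matching lower bound at each $P$ |

The exponent $2/3$ is familiar from partial monitoring (Bartók et al., 2014). There it is a worst-case rate, and a fixed nondegenerate stochastic instance permits logarithmic regret (Komiyama et al., 2015). Here the coverage constraint is tight at the oracle, so the exponent persists on each fixed instance. Our characterization is in the spirit of Lai & Robbins (1985) and Graves & Lai (1997), with alternatives that approach $P$ as $T$ grows.

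## 3 METHOD

AuCP proposes a set from its current model and prices. Occasionally it displays a different set, which we call an *audit*. The audits yield a lower confidence bound on each surplus, and these bounds drive the prices.

### 3.1 The Design Problem

For a positive vector $v$ and positive weights $\mu(S)$ on the subsets of $\mathcal Y$, define the information matrices
$$I(v,S)=\sum_{B\in\Pi(S)}\frac{\mathbf 1_B\mathbf 1_B^\top}{v(B)},\qquad I(v,\mu)=\sum_S\mu(S)I(v,S).$$
The singleton sets make $I(v,\mu)$ positive definite. A *design* is a measurable choice of weights $\mu_x$ for each input. The weights need not sum to one. Our constant is
$$c(P)=\inf_\mu\Big\{\mathbb E\sum_S\mu_X(S)\,g^\star(X,S)+\sum_j\lambda_j^\star\sqrt{2V_j(\mu)}\Big\},\tag{2}$$
where
$$V_j(\mu)=\mathbb E\big[w_\star^j(X)^\top I(p(X),\mu_X)^{-1}w_\star^j(X)\big].$$

To motivate (2), suppose that $S$ is displayed with probability $\gamma\mu_x(S)$. By (1), the gaps of these audits cost $N$ times the first term. The audits estimate $U_j$ with variance about $TV_j/\gamma$. Confidence $1-\delta$ then calls for a reserve surplus of $\sqrt{2\ell TV_j/\gamma}=N\sqrt{2V_j}$, and each unit of surplus costs $\lambda_j^\star$ labels.

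The identity $\sqrt{2V}=\inf_{\beta>0}(\beta V/2+1/\beta)$ separates the problem across inputs. AuCP solves a regularized version. Put $L=\lceil\log(2+\ell)\rceil$ and
$$F(\mu,\beta;x,v,\lambda)=\sum_S\mu(S)g(x,v,\lambda;S)+\sum_j\lambda_j\Big(\frac{\beta_j}2\,w^{j\top}I(v+L^{-1}\mathbf 1,\mu)^{-1}w^j+\frac1{\beta_j}\Big),$$
where $w^j=w^j(x,C(x,v,\lambda))$. Let $\underline F(\beta;x,v,\lambda)$ be the minimum over weights $\mu(S)\in[1/L,L]$. All ties are broken measurably.

Let $f_t\in[0,1]^K$ be the base model's estimate of $p(X_t)$. During a pilot of $n=\lceil\sqrt T\rceil$ rounds, AuCP displays uniformly random singletons. It then fixes two vectors.

- Let $\widehat H_j$ be the pilot average corresponding to $H_j$, with $f_t$ in place of $p(X_t)$. Set $\hat\lambda_j$ to the least $\lambda\in[0,\Lambda]$ with $\widehat H_j(\lambda)\ge0$, or to $\Lambda$ if there is none.
- Choose $\beta\in\{1/L,2/L,\dots,L\}^m$ to minimize $\sum_{t\le n}\underline F(\beta;X_t,f_t,\hat\lambda)$.

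### 3.2 The Randomized Set

In round $t>n$, AuCP holds prices $\lambda_t\in[0,\Lambda]^m$. It starts from $C(X_t,f_t,\lambda_t)$, with margins $z_k$, and flips the membership of each label independently with probability
$$\frac h{2h+|z_k|},\qquad h=T^{-1/3}.\tag{3}$$
As an exception, all labels in a category whose price equals $\Lambda$ are included. Call the resulting proposal $A_t$, and let $a_t$ be its vector of inclusion probabilities. Independent inclusion comes from DCCP. The probability (3) is inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), applied to each label.

Next, let $\mu_t$ attain $\underline F(\beta;X_t,f_t,\hat\lambda)$. Independently of $A_t$, AuCP audits with $\widehat C_t=S$ with probability $\gamma\mu_t(S)$ for each $S$. With the remaining probability it displays $A_t$. Let $\rho_t$ be the vector of overall inclusion probabilities given $\mathcal F_{t-1}$ and $X_t$.

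### 3.3 The Estimator and Model Update

Put $\tilde f_t=f_t+L^{-1}\mathbf 1$ and $I_t=I(\tilde f_t,\mu_t)$. The label and the round's surplus are estimated by
$$\Delta_t=\frac{\mathbb 1\{\text{audit}\}}{\gamma}\cdot\frac{I_t^{-1}\mathbf 1_{B_t}}{\tilde f_t(B_t)},\qquad y_t^j=\langle w^j(X_t,\rho_t),\Delta_t\rangle.\tag{4}$$
This is a generalized least-squares estimator.

The base model may be any online procedure trained on the triples $(X_t,\widehat C_t,B_t)$. We say that it *learns $P$* if, uniformly over ways of choosing the displayed sets,
$$\mathbb E\sum_{t=1}^T\big\langle f_t-p(X_t),\mathbf 1_{\widehat C_t}\big\rangle^2=O(T^{1/3}).\tag{5}$$
For example, exponentially weighted averaging over $M$ models has square-loss regret at most $2\log M$ for predicting the coverage bit (Cesa-Bianchi & Lugosi, 2006, Section 3.3). Run on an $\varepsilon$-net with $\varepsilon=T^{-1/3}$, it satisfies (5) for every posterior in a class of sup-norm metric entropy $O(1/\varepsilon)$. This includes any fixed Lipschitz network architecture with bounded weights and inputs.

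### 3.4 The Threshold Calibration

Set $\kappa_j=\beta_j\gamma^2$, $\eta=\sqrt{\gamma/T}$, $\ell'=\log(4m/\delta)$, and
$$\nu_j=\frac{\ell'/\kappa_j+\Lambda/\eta+n+1+3\sqrt{2T\ell'}}{T-n-1}.\tag{6}$$
Starting from $Q_{n+1}^j=0$, the prices follow
$$\lambda_t^j=\operatorname{clip}(Q_t^j,0,\Lambda),\qquad G_t^j=\frac{\log(1+\kappa_jy_t^j)}{\kappa_j},\qquad Q_{t+1}^j=Q_t^j-\eta\,(G_t^j-\nu_j).\tag{7}$$
The sum of $\kappa_jG_t^j$ is the log-wealth of a bet on the surplus, as in Waudby-Smith & Ramdas (2024). Thus (7) applies the update of Gibbs & Candès (2021) to a confidence bound. Leaving $Q_t^j$ unprojected and forcing inclusion at the top price follows Gollapudi et al. (2026). Slivkins et al. (2023) combine prices with online regression in constrained bandits.

> **Algorithm 1: Audited Conformal Prediction (AuCP)**
>
> **Input:** $T,\alpha,\delta,\underline\pi$ and a base model.
>
> Run the pilot, training the model, and compute $\hat\lambda$ and $\beta$.
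>
> **For** $t=n+1,\dots,T$:
> 1. Observe $X_t$, obtain $f_t$, and draw $A_t$ using (3).
> 2. Audit with each $S$ with probability $\gamma\mu_t(S)$. Otherwise display $A_t$.
> 3. Observe $B_t$ and update the base model.
> 4. Compute (4) and update the prices by (7).

The algorithm is run when
$$T\ge n+2,\qquad 2^KL\gamma\le\alpha/2,\qquad 2KL^3\gamma\le1/2,\qquad \nu_j\le\alpha\underline\pi/2\ \text{ for all }\beta_j\ge1/L.\tag{8}$$
These conditions hold for all large $T$. If they fail, AuCP displays $\mathcal Y$ in every round.

## 4 THEORETICAL ANALYSIS

### 4.1 Impossibility Results

The constant has a second description, in terms of perturbations of $P$ that are expensive to detect. Call measurable maps $u^1,\dots,u^m:\mathcal X\to\mathbb R^K$ *admissible* if, for almost every $x$,
$$\sum_j u^j(x)^\top I(p(x),S)\,u^j(x)\le g^\star(x,S)\qquad\text{for all }S.\tag{9}$$
In words, the total information that a set provides about these perturbations is at most its gap. Put $b_j(u)=\mathbb E\langle w_\star^j(X),u^j(X)\rangle$.

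**Proposition 1 (Dual form and dichotomy).** *For regular $P$, the constant is finite and*
$$c(P)=\frac3{2^{1/3}}\sup_{u\text{ admissible}}\ \sum_j\big|\lambda_j^\star b_j(u)\big|^{2/3}.\tag{10}$$
*It is zero if and only if, for almost every $x$, each cell of $\Pi(C^\star(x))$ lies within one category.*

This duality is of the kind introduced by Elfving (1952) for regression designs. Under diluted feedback, class-specific coverage has $c(P)>0$ for every regular $P$ with $K\ge3$. Under semi-bandit feedback, it has $c(P)>0$ exactly when the oracle omits at least two labels with positive probability. Categories that depend only on the input always have $c(P)=0$.

**Theorem 1 (Lower bound).** *Let $P$ be regular. Consider any learners, possibly depending on $P$ and $T$, such that $\mathbb P(\min_jU_j\ge-x_T)\ge1-\delta$ on every recurrent i.i.d. stream, where $0\le x_T=o(N)$ is deterministic. Then, under $P$,*
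$$\mathbb P\big(\mathcal E_T\ge(c(P)-\varepsilon)N\big)\to1\qquad\text{for every }\varepsilon>0.$$
*If $\delta\le T^{-1/3}$, then also $\mathbb E\,\mathcal E_T\ge(c(P)-o(1))N$.*

A learner that must keep its coverage close to $1-\alpha$ from both sides cannot hold a large reserve, and it pays much more.

**Theorem 2 (A root-$T$ coverage gap forces linear excess).** *Let $P$ be regular with $c(P)>0$. Fix $\delta<1/2$ and $C_0<\infty$. Suppose that, for every $T$, a learner achieves $\max_j|U_j|\le C_0\sqrt T$ with probability at least $1-\delta$ on every recurrent i.i.d. stream. Then for each $\varepsilon>0$ there is $\vartheta>0$ such that, under $P$,*
$$\liminf_{T\to\infty}\mathbb P(\mathcal E_T\ge\vartheta T)\ge1-2\delta-\varepsilon.$$

The hypothesis is the guarantee of Anonymous (2026, Corollary 2) at batch size one. Hence no change to DCCP's floor or estimator can retain that guarantee while approaching the oracle's average set size.

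### 4.2 Estimator Properties

**Proposition 2.** *Assume (8) and let $t>n$.*

*(i) On every stream, $\mathbb E[\Delta_t\mid\mathcal F_{t-1},X_t,Y_t]=\mathbf 1_{\{Y_t\}}$ and $|y_t^j|\le2KL^2/\gamma$. In particular, $\kappa_j|y_t^j|\le1/2$.*

*(ii) Under $P$, if $p(X_t)\le\tilde f_t$ coordinatewise, then*
$$\gamma\,\mathbb E[(y_t^j)^2\mid\mathcal F_{t-1},X_t]\le w^j(X_t,\rho_t)^\top I_t^{-1}w^j(X_t,\rho_t).$$

### 4.3 Coverage Guarantee

**Theorem 3 (Coverage without slack).** *For every $T$, every $\delta\in(0,1)$ and every base model, AuCP is $\delta$-valid.*

This result needs neither regularity nor (5), and it allows the stream to react to earlier predictions.

### 4.4 Prediction Set Size

**Theorem 4 (Matching upper bound).** *If $P$ is regular and the base model learns $P$, then AuCP satisfies $\mathbb E\,\mathcal E_T\le(c(P)+o(1))N$.*

The model $f_t=p(X_t)$ trivially learns $P$. Theorems 1, 3 and 4 therefore give our main conclusion.

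**Corollary 1 (The exact cost).** *Let $\delta=T^{-a}$ with $a\ge1/3$ fixed. For every regular $P$,*
$$\lim_{T\to\infty}\ \inf_{\delta\text{-valid learners}}\ \frac{\mathbb E_P\,\mathcal E_T}{T^{2/3}\log^{1/3}(1/\delta)}=c(P).$$
*With any given base model, AuCP attains this limit simultaneously for all regular $P$ that the model learns.*

To first order, the whole cost is that of certifying coverage. Training the model adds nothing to the constant. Neither does extending the coverage guarantee from i.i.d. streams to all recurrent streams.

## 5 EXAMPLES

Both examples concern class-specific coverage under diluted feedback. With two classes, the design problem has a closed form.

**Proposition 3.** *Let $K=2$ and let $P$ be regular. Put $\omega(x)=\alpha$ if $C^\star(x)=\mathcal Y$, $\omega(x)=1-\alpha$ if $C^\star(x)=\emptyset$, and $\omega(x)=0$ otherwise. Then*
$$c(P)=\frac3{2^{1/3}}\Big((\lambda_1^\star+\lambda_2^\star)\ \mathbb E\Big[\omega(X)\sqrt{p_1(X)p_2(X)\min_k|z_k^\star(X)|}\Big]\Big)^{2/3}.$$

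With many classes, the choice of audit matters by an unbounded factor. An inclusion floor of order $\gamma$ around the oracle set flips two labels together in only $O(\gamma^2T)=o(N)$ rounds on average. The next result shows what this restriction can cost.

**Proposition 4.** *Let $\alpha\le1/2$, $K\ge3$ and $\underline\pi<1/K$. There is a regular $P$ with equiprobable classes and $|C^\star|\le1$ such that:*

*(i) $c(P)\le5K^{2/3}$.*

*(ii) Any $\delta$-valid learner for which $|\widehat C_t\triangle C^\star(X_t)|\ge2$ in only $o_{\mathbb P}(N)$ rounds has $\mathcal E_T\ge\alpha^{1/3}KN/6$ with probability tending to one.*

In this example one label carries most of the posterior mass. If an unlikely label is added beside it, the noise from the likely label swamps the signal. Displaying the unlikely label *in place of* the likely one has a comparable gap and gives order $K$ times as much information.

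## 6 CONCLUSION

The excess size required for conditional coverage under set-level feedback is governed by an optimal experimental design. Its value gives a lower bound for every valid learner on every regular distribution, and an online algorithm attains it.

The size results are asymptotic with $K$ fixed. The constants in AuCP were chosen for the proof, and we report no experiments. Computing its audits is a convex problem in $2^K$ variables, so efficient approximations for large label sets would be useful. The exact constant at fixed $\delta$, and the next-order term when $c(P)=0$, are not determined here.

## REFERENCES

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

Anonymous. Online class-specific conformal prediction with diluted bandit feedback. Submission to ICLR 2027, 2026.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.

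G. Batra and N. Manwani. Multiclass classification using dilute bandit feedback. PRICAI, 2021.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

T. Ding, A. Angelopoulos, S. Bates, M. Jordan, and R. J. Tibshirani. Class-conditional conformal prediction with many classes. NeurIPS, 2023.

G. Elfving. Optimum allocation in linear regression theory. Annals of Mathematical Statistics, 1952.

D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

H. Ge, H. Bastani, and O. Bastani. Stochastic online conformal prediction with semi-bandit feedback. ICML, 2025.

I. Gibbs and E. J. Candès. Adaptive conformal inference under distribution shift. NeurIPS, 2021.

S. Gollapudi, K. Kollias, K. Munagala, and A. Sinop. Efficient online conformal selection with limited feedback. arXiv:2605.14953, 2026.

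T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM Journal on Control and Optimization, 1997.

Y. Gui, R. F. Barber, and C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

J. Komiyama, J. Honda, and H. Nakagawa. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. NeurIPS, 2015.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

M. Sadinle, J. Lei, and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. JASA, 2019.

M. Sion. On general minimax theorems. Pacific Journal of Mathematics, 1958.

J. Skalse, E. Pona, O. Simeone, and N. Paoletti. Online conformal prediction beyond feedback. arXiv:2608.07139, 2026.

A. Slivkins, K. A. Sankararaman, and D. J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. COLT, 2023.

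V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

Z. Wang and X. Qiao. Efficient online set-valued classification with bandit feedback. ICML, 2024.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. JRSS B, 2024.

Z. Xu, N. Karampatziakis, and P. Mineiro. Active, anytime-valid risk controlling prediction sets. arXiv:2406.10490, 2024.

J. Yang, K. Kim, and S. Park. Online conformal prediction with adversarial semi-bandit feedback via regret minimization. ICLR, 2026.

## A PROOFS

Regularity has three consequences. For some $c_0\in(0,\Lambda^{-2}]$,
$$0<\lambda_j^\star\le\Lambda/2,\qquad |H_j(\lambda)|\ge2c_0|\lambda-\lambda_j^\star|\ \text{ on }[0,\Lambda],\qquad \mathbb P\big(\min_k|z_k^\star(X)|<\vartheta\big)=O(\vartheta).\tag{11}$$
For the first, $H_j(0)<0$, and the omitted mass $\alpha\pi_j$ comes from at most $K$ labels per input, each of probability below $1/\lambda_j^\star$. The second follows from monotonicity of $H_j$ and its positive derivative at $\lambda_j^\star$. For the third, a label of category $j$ with $|z_k^\star|<\vartheta\le1/2$ contributes at least $1/(2\lambda_j^\star)$ to the integrand of $H_j(\lambda_j^\star/(1-\vartheta))-H_j(\lambda_j^\star/(1+\vartheta))$, and this difference is $O(\vartheta)$.

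We also use the elementary facts
$$\log(1+y)\ge y-\tfrac12y^2-|y|^3,\qquad|\log(1+y)|\le2|y|\qquad(|y|\le\tfrac12),\tag{12}$$
$$\inf_{i>0}\big(i+b\sqrt{2/i}\big)=3\cdot2^{-1/3}b^{2/3}\qquad(b\ge0).\tag{13}$$

### A.1 The Dual Form

*Proof of Proposition 1.* A constant design shows that $c(P)<\infty$. Taking $S=\{k\}$ in (9) gives $(u_k^j)^2\le p_k\,g^\star(x,\{k\})$, so admissible maps are uniformly bounded. Taking $S=C^\star(x)$ shows that $u^j(x)$ sums to zero on each cell of $\Pi(C^\star(x))$, and hence on $\mathcal Y$.

**The constant is at least the supremum.** Take a design $\mu$ of finite cost and an admissible $u$, and put $i_j=\mathbb E[u^{j\top}I(p,\mu)u^j]$. By (9), $\sum_ji_j$ is at most the first term of (2). Cauchy–Schwarz gives $b_j(u)^2\le i_jV_j(\mu)$. Now apply (13) to each $j$.

**The constant is at most the supremum.** Fix $r\in(0,\infty)^m$ and an input $x$ with $p(x)>0$. We claim that
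$$\inf_{\mu>0}\Big\{\sum_S\mu(S)g^\star(x,S)+\sum_jr_j^2\,w_\star^{j\top}I(p,\mu)^{-1}w_\star^j\Big\}\le\max_{u\text{ obeying (9) at }x}\ 2\sum_jr_j\langle w_\star^j,u^j\rangle.\tag{14}$$
Replace $g^\star$ by $g^\star+\varepsilon$ on both sides. Since $r^2w^\top I^{-1}w=\sup_u(2r\langle w,u\rangle-u^\top Iu)$, the left side becomes the Lagrange dual of the convex program on the right. Restricting to positive multipliers does not change its infimum: adding $\varepsilon'$ to all multipliers increases the dual function by at most $O(\varepsilon')$. The point $u=0$ is strictly feasible, so the two modified sides are equal. As $\varepsilon\downarrow0$, the compact feasible sets decrease to the one in (14). This proves the claim.

Near-minimizers in (14) can be selected measurably among rational vectors, and maximizers by the measurable maximum theorem. The set of vectors $b(u)$ is bounded, convex and invariant under coordinate sign changes. Let $\mathcal B$ be the nonnegative part of its closure. Integrating (14) and using $\lambda\sqrt{2V}\le r^2V+\lambda^2/(2r^2)$ gives
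$$c(P)\le\inf_{r>0}\ \max_{b\in\mathcal B}\ \sum_j\Big(2r_jb_j+\frac{(\lambda_j^\star)^2}{2r_j^2}\Big).$$
The objective is continuous, convex in $r$ and affine in $b$, and $\mathcal B$ is compact and convex. The minimax theorem (Sion, 1958) lets us exchange the two operations. By (13), the infimum over $r$ is $3\cdot2^{-1/3}\sum_j(\lambda_j^\star b_j)^{2/3}$. This proves (10).

**The dichotomy.** If each cell of $\Pi(C^\star(x))$ lies in one category, then $w_\star^j(x)$ is constant on each cell. Since $u^j(x)$ sums to zero there, $b_j(u)=0$.

Otherwise, there are $j,k,k'$ and a set of inputs of positive probability on which $k$ and $k'$ share a cell, $k\in\mathcal Y_j(x)$, and $k'\notin\mathcal Y_j(x)$. On that set put
$$u^j(x)=\varepsilon(x)\,w_\star^j(x)_k\,\big(\mathbf 1_{\{k\}}-\mathbf 1_{\{k'\}}\big),$$
and set everything else to zero. Condition (9) holds at $S=C^\star(x)$. All other gaps are almost surely positive by (11), so it holds for all $S$ with a small measurable $\varepsilon(x)>0$. Then $b_j(u)>0$. ∎

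### A.2 Lower Bounds

Fix an admissible $u$, with signs chosen so that $b_j=b_j(u)\ge0$. Setting $u$ to zero where $\min_kp_k(x)$ is very small changes the $b_j$ arbitrarily little. We may therefore assume that $|u_k^j|\le Mp_k$ for a finite $M$.

For $0\le s\le1/(2M)$, let $P^{j,s}$ have the same input law as $P$ and posterior $p-su^j$. Its i.i.d. stream is recurrent for small $s$. Define
$$\Gamma=\sum_tg^\star(X_t,\widehat C_t),\qquad \mathcal I_j=\sum_tu^j(X_t)^\top I(p(X_t),\widehat C_t)\,u^j(X_t),$$
$$W_j=\sum_t\langle w^j(X_t,\widehat C_t),p(X_t)\rangle,\qquad Z_j=\sum_t\langle w^j(X_t,\widehat C_t),u^j(X_t)\rangle.$$
These are functions of the learner's observations. By (9) and (1),
$$\sum_j\mathcal I_j\le\Gamma,\qquad\mathcal E_T=\Gamma+\sum_j\lambda_j^\star(W_j-W_j^\star),\tag{15}$$
where $W_j^\star=\sum_t\langle w_\star^j(X_t),p(X_t)\rangle$. Under $P$ this is a centered i.i.d. sum, so $\mathbb E|W_j^\star|\le\sqrt T$.

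A round with $\widehat C_t\ne C^\star(X_t)$ either has gap at least $\vartheta$ or has $\min_k|z_k^\star(X_t)|<\vartheta$. By (11) and the law of large numbers, under $P$ and for each fixed $\vartheta>0$,
$$|Z_j-Tb_j|\le C\,(\Gamma/\vartheta+\vartheta T)+o_{\mathbb P}(T),\tag{16}$$
with $C$ independent of $\vartheta$. Finally, under $P^{j,s}$, the difference $U_j-(W_j-sZ_j)$ is a sum of martingale differences bounded by 1.

**Lemma 1 (Change of measure).** *For any event $E$ determined by the observations and any $R,r>0$,*
$$P\big(E,\ s^2\mathcal I_j\le2R\big)\le e^{(1+2sM)R+r}\,P^{j,s}(E)+8R/r^2.$$

*Proof.* Let $\zeta_t=\langle u^j(X_t),\mathbf 1_{B_t}\rangle/\langle p(X_t),\mathbf 1_{B_t}\rangle$. On the observations, the log-likelihood ratio of $P$ to $P^{j,s}$ is $\sum_t-\log(1-s\zeta_t)$.

Condition on the past, $X_t$ and $\widehat C_t$. Under $P$, the variable $\zeta_t$ has mean zero, is bounded by $M$, and has second moment $\iota_t$, the $t$-th term of $\mathcal I_j$. By (12), the $t$-th log-likelihood increment has conditional mean at most $(\frac12+sM)s^2\iota_t$ and conditional variance at most $4s^2\iota_t$.

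Stop the centered sum just before $s^2\sum_t\iota_t$ would exceed $2R$. This is allowed because $\iota_t$ is known before $B_t$. The stopped martingale has variance at most $8R$, so it exceeds $r$ with probability at most $8R/r^2$. Outside that event, $s^2\mathcal I_j\le2R$ implies that the likelihood ratio is at most $e^{(1+2sM)R+r}$. ∎

*Proof of Theorem 1.* Put $x_T'=x_T+\sqrt{2T\ell}=o(N)$. The coverage hypothesis and Azuma's inequality give, for all small $s\ge0$,
$$P^{j,s}(W_j-sZ_j<-x_T')\le2\delta.\tag{17}$$
Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer. For each $\sigma\in\{0,\varepsilon,2\varepsilon,\dots,1/\varepsilon\}$, apply Lemma 1 to the event in (17), with
$$s=\sigma\gamma,\qquad R=(1-\varepsilon)\ell,\qquad r=\varepsilon\ell/2.$$
Its right side is at most $2e^{-\varepsilon\ell/2+o(\ell)}+32/(\varepsilon^2\ell)\to0$. Write $i_j=\mathcal I_j/N$ and note that $\gamma^2N=\ell$. With $P$-probability tending to one, for all $j$ and all $\sigma$ in the grid,
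$$\sigma^2i_j\le2(1-\varepsilon)\quad\Longrightarrow\quad W_j\ge\sigma\gamma Z_j-x_T'.\tag{18}$$

If $\Gamma>(c(P)+1)N$, then (15) and (18) at $\sigma=0$ already give the required bound. Otherwise, (16) gives $Z_j=Tb_j+o_{\mathbb P}(T)$. Use the largest $\sigma$ allowed by (18) for each $j$. Then (15) yields
$$\frac{\mathcal E_T}N\ge\sum_j\Big[i_j+\lambda_j^\star b_j\Big(\min\Big\{\sqrt{\frac{2(1-\varepsilon)}{i_j}},\frac1\varepsilon\Big\}-\varepsilon\Big)\Big]-o_{\mathbb P}(1).$$
By (13), whatever the value of $i_j$, the $j$-th bracket is at least
$$\min\big\{3\cdot2^{-1/3}(1-\varepsilon)^{1/3}(\lambda_j^\star b_j)^{2/3},\ \lambda_j^\star b_j/\varepsilon\big\}-\varepsilon\lambda_j^\star b_j.$$
Let $\varepsilon\downarrow0$ and take the supremum over $u$. Proposition 1 gives the claim in probability.

By (17) at $s=0$, the negative part of $W_j$ has mean at most $x_T'+2\delta T$. This is $o(N)$ when $\delta\le T^{-1/3}$. By (15), the negative part of $\mathcal E_T$ then also has mean $o(N)$, which gives the claim in expectation. ∎

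*Proof of Theorem 2.* Choose $u$ as above with $b_j>0$ for some $j$. Fix $\varepsilon>0$, and put $C_1=C_0+\sqrt{m/\varepsilon}$ and $s=6C_1/(b_j\sqrt T)$. For large $T$, the hypothesis and Chebyshev's inequality give
$$P\big(\max_i|W_i|\le C_1\sqrt T\big)\ge1-\delta-\varepsilon,\qquad P^{j,s}\big(W_j-sZ_j<-C_1\sqrt T\big)\le\delta+\varepsilon.$$
Consider the event
$$E=\big\{\Gamma\le\vartheta T,\ \ \max_i|W_i|\le C_1\sqrt T,\ \ Z_j\ge b_jT/2\big\}.$$
On $E$ we have $W_j-sZ_j\le-2C_1\sqrt T$, and also $s^2\mathcal I_j\le2R$ with $R=18C_1^2\vartheta/b_j^2$. Lemma 1 with $r=R^{1/4}$ gives $P(E)\le\delta+2\varepsilon$ for sufficiently small $\vartheta$.

For small $\vartheta$, (16) applied with $\sqrt\vartheta$ shows that the first condition in $E$ implies the third, outside an event of vanishing probability. So with probability at least $1-2\delta-3\varepsilon-o(1)$, both $\Gamma>\vartheta T$ and $\max_i|W_i|\le C_1\sqrt T$ hold. Then (15) gives $\mathcal E_T\ge\vartheta T-O_{\mathbb P}(\sqrt T)$. Rescaling $\varepsilon$ and $\vartheta$ finishes the proof. ∎

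### A.3 The Estimator

*Proof of Proposition 2.* Given $\mathcal F_{t-1},X_t,Y_t$, the mean of $\Delta_t$ is
$$I_t^{-1}\sum_S\mu_t(S)\sum_{B\in\Pi(S)}\frac{\mathbf 1_B\mathbf 1_B^\top}{\tilde f_t(B)}\,\mathbf 1_{\{Y_t\}}=\mathbf 1_{\{Y_t\}}.$$
The singleton sets show that every eigenvalue of $I_t$ is at least $1/(2L)$. Also $\tilde f_t(B)\ge1/L$, and both $w^j$ and $\mathbf 1_B$ have norm at most $\sqrt K$. Together with (8), this proves (i).

For (ii), write $w=w^j(X_t,\rho_t)$ and $p=p(X_t)$. The left side equals
$$\sum_S\mu_t(S)\sum_{B\in\Pi(S)}\frac{p(B)}{\tilde f_t(B)}\cdot\frac{(w^\top I_t^{-1}\mathbf 1_B)^2}{\tilde f_t(B)},$$
which is at most $w^\top I_t^{-1}I_tI_t^{-1}w$. ∎

### A.4 Coverage

*Proof of Theorem 3.* We may assume (8). Fix $j$ and drop it from the notation. For $t>n$, put $D_t=w(X_t,\rho_t)_{Y_t}$. By Proposition 2,
$$\mathbb E\big[e^{\kappa(G_t-D_t)}\mid\mathcal F_{t-1},X_t,Y_t\big]=(1+\kappa D_t)e^{-\kappa D_t}\le1.$$
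The value of $\kappa$ is fixed by the pilot. Ville's inequality and the maximal Azuma inequality show that, with probability at least $1-4e^{-\ell'}=1-\delta/m$, the following hold for all $r\le T$:
$$\sum_{n<t\le r}(G_t-D_t)\le\frac{\ell'}\kappa,\qquad\Big|\sum_{n<t\le r}\big(D_t-\mathbb E[D_t\mid\mathcal F_{t-1}]\big)\Big|\le\sqrt{2T\ell'},\qquad U\ge\sum_{t>n}D_t-n-\sqrt{2T\ell'}.$$

Let $t_0\in(n,T]$ be the last round with $\lambda_{t_0}<\Lambda$. It exists because $Q_{n+1}=0$. Since $Q_{t_0}<\Lambda$, telescoping (7) and using the first inequality gives
$$\sum_{n<t<t_0}D_t\ge(t_0-n-1)\nu-\Lambda/\eta-\ell'/\kappa.$$

After $t_0$, every label of the category is proposed. Audits have probability at most $\alpha/2$, so each such label is displayed with probability at least $1-\alpha/2$. Recurrence gives $\mathbb E[D_t\mid\mathcal F_{t-1}]\ge\alpha\underline\pi/2\ge\nu$ in these rounds. The second inequality, used at $t_0$ and at $T$, gives
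$$\sum_{t>t_0}D_t\ge(T-t_0)\nu-2\sqrt{2T\ell'}.$$
Add these bounds and $D_{t_0}\ge-1$. The third inequality and (6) yield $U\ge0$. A union bound over the categories completes the proof. ∎

### A.5 Prediction Set Size

*Proof of Theorem 4.* Take $T$ large enough for (8). Write $\operatorname{poly}(L)$ for a bound of the form $CL^C$, with $C$ independent of $T$, and put $\theta=1/\ell$. Then $\sqrt\theta\operatorname{poly}(L)\to0$, and every negative power of $T$ is eventually smaller than every fixed power of $\theta$. Since $1/\eta=N/\sqrt\ell$, definition (6) gives
$$\nu_j=\gamma\big(1/\beta_j+o(1)\big)\tag{19}$$
uniformly in $\beta$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Sums over $t$ run from $n+1$ to $T$.

**Step 1: the proposals.** Suppose that a label has estimated margin $z$ and true margin $z'$ at the current price. Put $q=h/(2h+|z|)$. If the two margins give the same decision, then
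$$q|z'|\le q(|z|+h)+\frac{q(z-z')^2}{4h}.$$
If they give different decisions, then
$$|z'|=|z-z'|-|z|\le\frac{q(z-z')^2}{4h}+\frac hq-|z|.$$
Since $q\le1/2$, in both cases the probability of the wrong decision times $|z'|$ is at most
$$2h+\frac{q(1-q)(z-z')^2}{2h}.\tag{20}$$

Fix a category $j$ and drop the index where convenient. Define
$$s_t=\mathbb E_t|A_t\cap\mathcal Y_j(X_t)|,\qquad s^\star=\mathbb E|C^\star(X)\cap\mathcal Y_j(X)|,\qquad d_t=\mathbb E_t\langle w^j(X_t,a_t),p(X_t)\rangle.$$
The least value of "size minus $\lambda$ times surplus" over all rules is
$$\mathbb E\sum_{k\in\mathcal Y_j(X)}\big[\min(0,1-\lambda p_k)+\lambda(1-\alpha)p_k\big]=s^\star-\int_{\lambda^\star}^\lambda H_j\le s^\star-c_0(\lambda-\lambda^\star)^2,$$
where the inequality uses (11). By (20),
$$s_t-\lambda_td_t\le s^\star-c_0(\lambda_t-\lambda^\star)^2+\varepsilon_t,\tag{21}$$
with
$$\varepsilon_t=2Kh+\frac{\Lambda^2}{2h}\,\mathbb E_t\sum_ka_{t,k}(1-a_{t,k})\big(f_{t,k}-p_k(X_t)\big)^2.$$
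Inequality (21) also holds when inclusion is forced. In that case its left side is at most $K-\Lambda\alpha\underline\pi=-K$, while its right side is at least $-1$.

By independence of the flips, the sum in $\varepsilon_t$ is the conditional variance of $\langle f_t-p(X_t),\mathbf 1_{A_t}\rangle$. The proposal is displayed with probability at least $1/2$, independently of its value. Thus (5) gives
$$\mathbb E\sum_t\varepsilon_t=O(hT+T^{1/3}/h)=O(T^{2/3})=o(N).$$

**Step 2: the prices.** The function $\Phi(Q)=\max_{\lambda\in[0,\Lambda]}(\lambda Q-\lambda^2/2)$ has the 1-Lipschitz derivative $\operatorname{clip}(Q,0,\Lambda)$. Hence
$$\Phi(Q_{t+1})\le\Phi(Q_t)-\eta\lambda_t(G_t-\nu)+\tfrac12\eta^2(G_t-\nu)^2.$$
Sum this, using $\Phi(0)=0$ and $\Phi(Q_{T+1})\ge\lambda Q_{T+1}-\lambda^2/2$. For every $\lambda\in[0,\Lambda]$,
$$\sum_t(\lambda_t-\lambda)(G_t-\nu)\le\frac{\Lambda^2}{2\eta}+\frac\eta2\sum_t(G_t-\nu)^2.$$
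Audits have probability at most $2^KL\gamma$. Proposition 2(i) and (12) therefore bound both $\mathbb E_ty_t^2$ and $\mathbb E_t(G_t-\nu)^2$ by $\operatorname{poly}(L)/\gamma$. So the right side has mean at most $\operatorname{poly}(L)N/\sqrt\ell=o(N)$. Putting $\psi_t=d_t-\mathbb E_t(G_t-\nu)$, we obtain
$$\mathbb E\sum_t(\lambda_t-\lambda)(d_t-\psi_t)\le o(N).\tag{22}$$
Moreover, $|\psi_t|\le\gamma\operatorname{poly}(L)$. This follows from $|d_t-\mathbb E_ty_t|\le2^KL\gamma$, from $0\le y_t-G_t\le\kappa y_t^2$, and from (19).

Let $g_t=s_t-\lambda^\star d_t-s^\star$. This is the nonnegative contribution of category $j$ to $\mathbb E_t\,g^\star(X_t,A_t)$. Combining (21) with (22) at $\lambda=\lambda^\star$ gives
$$\mathbb E\sum_t\big[g_t+c_0(\lambda_t-\lambda^\star)^2\big]\le o(N)+\mathbb E\sum_t(\lambda_t-\lambda^\star)\psi_t.$$
Bound each last summand by $\frac{c_0}2(\lambda_t-\lambda^\star)^2+\psi_t^2/(2c_0)$. Since $\sum_t\psi_t^2\le N\gamma\operatorname{poly}(L)=o(N)$, and the argument applies to every category,
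$$\mathbb E\sum_tg^\star(X_t,A_t)=o(N),\qquad\mathbb E\sum_t(\lambda_t-\lambda^\star)^2=o(N).\tag{23}$$

Next combine (21) with (22) at $\lambda=0$. By (23) and Cauchy–Schwarz,
$$\mathbb E\sum_t(s_t-s^\star)\le\mathbb E\sum_t\lambda_t\psi_t+o(N)=\lambda^\star\,\mathbb E\sum_t\psi_t+o(N).$$
Identity (1) also gives
$$\mathbb E_t\big(|\widehat C_t|-|A_t|\big)=\mathbb E_t\big[g^\star(X_t,\widehat C_t)-g^\star(X_t,A_t)\big]+\sum_j\lambda_j^\star\big(\mathbb E_ty_t^j-d_t^j\big).$$
Sum the first display over $j$, the second over $t$, and add them. The terms $d_t^j$ cancel. The pilot contributes at most $Kn=o(N)$, so
$$\mathbb E\,\mathcal E_T\le\gamma\,\mathbb E\sum_tR_t+o(N),\tag{24}$$
where
$$R_t=\sum_S\mu_t(S)g^\star(X_t,S)+\frac1\gamma\sum_j\lambda_j^\star\,\mathbb E\big[y_t^j-G_t^j+\nu_j\mid\mathcal F_{t-1},X_t\big].$$
By (12), (19) and Proposition 2(i), uniformly over rounds,
$$R_t\le\sum_S\mu_t(S)g^\star(X_t,S)+\sum_j\lambda_j^\star\Big(\frac{\beta_j}2\,\gamma\,\mathbb E[(y_t^j)^2\mid\mathcal F_{t-1},X_t]+\frac1{\beta_j}\Big)+o(1)\le\operatorname{poly}(L).\tag{25}$$

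**Step 3: the pilot.** On the parameter ranges used by AuCP, $0\le F\le\operatorname{poly}(L)$. Suppose that $\min_k|z_k^\star(x)|\ge\theta$, and that $v$ and $\lambda$ are within $\theta^2$ of $p(x)$ and $\lambda^\star$ in sup norm. For large $T$, the plug-in set is then $C^\star(x)$. With that set fixed, $F$ is $\operatorname{poly}(L)$-Lipschitz in $(v,\lambda)$. Hence, uniformly in $\mu$ and $\beta$,
$$\big|F(\mu,\beta;x,v,\lambda)-F(\mu,\beta;x,p(x),\lambda^\star)\big|\le\theta\operatorname{poly}(L).\tag{26}$$
The same bound holds for $\underline F$.

Because the pilot uses uniform singletons, (5) gives $\mathbb E\,n^{-1}\sum_{t\le n}\|f_t-p(X_t)\|_2^2=O(T^{-1/6})$. Put $\overline F(\beta')=\mathbb E\,\underline F(\beta';X,p(X),\lambda^\star)$. By Markov's inequality, Hoeffding's inequality and (11), the following hold together with probability $1-O(\theta)$.

(a) All but a $\theta^3$ fraction of pilot rounds have $\|f_t-p(X_t)\|_\infty\le\theta^3$.

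(b) All but an $O(\theta)$ fraction have $\min_k|z_k^\star(X_t)|\ge\theta$.

(c) The pilot averages corresponding to $H_j(\lambda_j^\star\pm\theta^2/2)$ and to $\overline F(\beta')$, computed with the true $p$, are within $\theta^3$ of their means, for all $j$ and all $L^{2m}$ grid points $\beta'$.

Call such a pilot *successful*. In the accurate rounds of (a), and for large $T$,
$$(\lambda_j^\star+\tfrac12\theta^2)p_k\ge1\ \Rightarrow\ (\lambda_j^\star+\theta^2)f_{t,k}\ge1,\qquad(\lambda_j^\star-\theta^2)f_{t,k}\ge1\ \Rightarrow\ (\lambda_j^\star-\tfrac12\theta^2)p_k\ge1.$$
By (c) and (11), $\widehat H_j(\lambda_j^\star+\theta^2)\ge c_0\theta^2-O(\theta^3)>0$, and likewise $\widehat H_j(\lambda_j^\star-\theta^2)<0$. Thus $\|\hat\lambda-\lambda^\star\|_\infty\le\theta^2$.

Now (a)–(c) and (26) show that the pilot objective for $\beta$, divided by $n$, is uniformly within $o(1)$ of $\overline F$. After a successful pilot, therefore,
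$$\overline F(\beta)\le c_L+o(1),\qquad c_L:=\min_{\beta'\text{ in the grid}}\overline F(\beta').\tag{27}$$

**Step 4: the audits.** Call a round $t>n$ *good* if
$$\|f_t-p(X_t)\|_\infty\le\theta^3,\qquad\min_k|z_k^\star(X_t)|\ge\theta,\qquad\|a_t-\mathbf 1_{C^\star(X_t)}\|_\infty\le\theta.$$
The expected number of other rounds is $O(\theta T)$, for the following reasons.

- Each singleton is displayed with probability at least $\gamma/L$. By (5), the first condition fails in $O(LT^{1/3}\gamma^{-1}\theta^{-6})$ rounds on average.
- The second condition fails with probability $O(\theta)$ by (11).
- If the second holds and the third fails, the conditional mean of $g^\star(X_t,A_t)$ is at least $\theta^2$. By (23), this happens in $o(N/\theta^2)$ rounds on average.

By (25), rounds that are not good and runs with an unsuccessful pilot contribute at most $N\theta\operatorname{poly}(L)=o(N)$ to (24).

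Consider a good round after a successful pilot. Here $p(X_t)\le\tilde f_t$, so Proposition 2(ii) applies. Also $C(X_t,f_t,\hat\lambda)=C^\star(X_t)$, and $\rho_t$ is within $2\theta$ of its indicator. Then (25), the choice of $\mu_t$, and (26) give
$$R_t\le F(\mu_t,\beta;X_t,f_t,\hat\lambda)+o(1)\le\underline F(\beta;X_t,p(X_t),\lambda^\star)+o(1).$$
The input $X_t$ is independent of the pilot, and $\underline F\ge0$. Hence (24) and (27) yield
$$\mathbb E\,\mathcal E_T\le(c_L+o(1))N.$$

**Step 5: removing the regularization.** It remains to show that $\limsup c_L\le c(P)$. Fix a design $\mu$ of finite cost, a vector $\beta^\circ\in(0,\infty)^m$, and $\varepsilon\in(0,1)$. For large $L$, the weights $\min(\mu_x(S)+\varepsilon,L)$ lie in $[1/L,L]$, and their inverse information matrices have norm at most $2/\varepsilon$. Use these weights with grid points converging to $\beta^\circ$. Dominated convergence and $V_j(\mu+\varepsilon)\le V_j(\mu)$ give
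$$\limsup_{L\to\infty}c_L\le\mathbb E\sum_S\mu_X(S)g^\star(X,S)+O(\varepsilon)+\sum_j\lambda_j^\star\Big(\frac{\beta_j^\circ}2V_j(\mu)+\frac1{\beta_j^\circ}\Big).$$
Let $\varepsilon\downarrow0$ and take the infimum over $\beta^\circ$ and $\mu$. The right side becomes (2). ∎

### A.6 Examples

*Proof of Proposition 3.* Where $C^\star(x)$ is a singleton, admissibility forces $u(x)=0$. Elsewhere $u^j=u_j^j(\mathbf 1_{\{j\}}-\mathbf 1_{\{3-j\}})$, and (9) reduces to
$$(u_1^1)^2+(u_2^2)^2\le p_1p_2\min_k|z_k^\star|.$$
Let $r$ be the expectation in the statement. The vector $(b_1,b_2)$ ranges over the disc of radius $r$: the triangle inequality gives containment, and choosing the same direction for $(\langle w_\star^j,u^j\rangle)_{j=1,2}$ at every input attains each boundary point. Hölder's inequality gives
$$\sum_j(\lambda_j^\star)^{2/3}(b_j^2)^{1/3}\le(\lambda_1^\star+\lambda_2^\star)^{2/3}r^{2/3},$$
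with equality on the boundary when $b_j^2$ is proportional to $\lambda_j^\star$. Apply (10). ∎

*Proof of Proposition 4.* Let $X=(J,\xi)$, with $J$ uniform on $\mathcal Y$ and $\xi$ independent and uniform on $[1-\alpha,1-\alpha/2]$. Put $p_J=\xi$ and $p_k=(1-\xi)/(K-1)\le1/4$ for $k\ne J$.

Since $\mathbb E\xi>1-\alpha$, the equation $\mathbb E[\xi\mathbb 1\{\xi\ge\tau\}]=1-\alpha$ has a solution inside the support of $\xi$. Thus $P$ is regular, with every $\lambda_k^\star=1/\tau\in(1,2)$. The oracle displays $\{J\}$ if $\xi\ge\tau$ and is empty otherwise. Also $\mathbb P(\xi\ge\tau)\ge1-\alpha\ge1/2$.

(i) Every singleton has gap at most 2. So (9) gives $(u_k^k)^2\le2p_k$, and $|b_k|\le\sqrt{2/K}$. By (10), $c(P)\le3\cdot2^{2/3}K^{2/3}\le5K^{2/3}$.

(ii) When $\xi\ge\tau$ and $k\ne J$, put
$$u^k=-\frac{\sqrt\alpha}4\Big(\mathbf 1_{\{k\}}-\frac{\mathbf 1_{\mathcal Y\setminus\{J\}}}{K-1}\Big),$$
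and otherwise put $u^k=0$. These vectors sum to zero and are bounded by a multiple of $p$.

We check (9) for sets within one label of the oracle. Only $\xi\ge\tau$ needs attention. For $S=\emptyset$ or $S=\{J\}$, the left side is zero. For $S=\{J,i\}$, we have $p(S)p(S^c)\ge\alpha/8$ and $\sum_ku^k(S)^2\le\alpha/16$. The left side is therefore at most $1/2$, while the gap is at least $1/2$.

Each remaining round contributes a bounded amount of information, so the learners in question satisfy $\sum_k\mathcal I_k\le\Gamma+o_{\mathbb P}(N)$. This can replace the first relation of (15) in the proof of Theorem 1, and the case split there may be made at any sufficiently large multiple of $N$. That proof gives
$$\mathcal E_T/N\ge3\cdot2^{-1/3}\sum_k(\lambda_k^\star b_k)^{2/3}-o_{\mathbb P}(1).$$
Finally,
$$b_k=(1-\alpha)\,\frac{\sqrt\alpha}4\cdot\frac{K-2}{K-1}\ \mathbb P(\xi\ge\tau,\ J\ne k)\ge\frac{\sqrt\alpha}{48},$$
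and $3\cdot2^{-1/3}\cdot48^{-2/3}>1/6$. ∎
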